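# Distributed Load Balancing with Network Delays and Arbitrary Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** The routers of a large service system face unpredictable demand and learn about one another's traffic only after a delay. We determine how much latency this costs in the worst case. The model is a finite stochastic bipartite network with identical jobs, concave workload-dependent service rates, and departure counts whose variance is at most their mean. Jobs and messages move only along edges, each edge has its own delay, and the arrival sequence is arbitrary but fixed in advance. The benchmark is a central controller that knows all future arrivals and whose servers are slower by a fixed factor $s>1$. If every frontend has at most $d$ backends, the best competitive ratio of a distributed policy for expected total latency is $\Theta(\log d/\log\log d)$. We also determine the dependence on $s$ for all $s\ge2$. For service rates proportional to $N^\alpha$, with $0<\alpha<1$ fixed, the same tight bound holds without a speed advantage.

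The upper bound is attained by a randomized reservation policy that needs no demand estimates and no knowledge of the network beyond a node's neighbors. Its logarithmic factor multiplies only the benchmark's travel time. The lower bound holds even if every node knows the whole network and the demand distribution. In comparison, the ratio is constant if messages are instantaneous, and it is unbounded for distributed policies that dispatch jobs on arrival.

## 1 Introduction

Large inference services receive requests at many frontends and process them at backends in distant data centers. Demand comes in bursts, and a report on a backend's load is already old when it reaches a frontend. Several frontends may therefore act on the same report and overload the same backend. Both difficulties arise in deployed systems (Balseiro et al. 2026).

Zhang et al. (2024) model such a service as a bipartite graph in which backend $b$, when it holds $N_b$ jobs, completes them at a concave rate $\mu_b(N_b)$. Their Greatest Marginal Service Rate policy (GMSR) sends each job to a neighbor with the largest $\mu_b'(N_b)$. They show that this local rule converges to the centralized optimum in a fluid limit with constant arrival rates and no delay, and they ask how to route when jobs and feedback are delayed. Balseiro et al. (2025, 2026) give convergence guarantees for gradient-based routing with delays, again in fluid models with fixed arrival rates.

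These results describe a system that has time to settle. A main reason to use a policy that does not know the arrival rates, however, is that the rates keep changing. This leads to the question we study: *when demand is arbitrary and information is delayed, how close can distributed routing come to the best centralized routing?*

The existing policies dispatch each job as soon as it arrives, and we show that every distributed policy of this kind can be arbitrarily far from optimal. A frontend must sometimes hold a job while it finds out where there is room. Each inquiry adds a round trip to the job's latency, and other frontends may take the room in the meantime. The problem is to decide how much of this negotiation is worthwhile.

### 1.1 Contributions

For $d\ge1$ and $s\ge1$, define
$$
L(d,s)=\min\{L\in\{1,2,\dots\}:\ (sL)^L\ge d\}.
$$
For fixed $s$, this is $\Theta(\log d/\log\log d)$. It stays bounded as $d$ grows only if $s\ge d^{\Omega(1)}$.

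We introduce the Rising Bid Reservation policy (RBR). Each backend quotes a latency. Each waiting job has a bid, which is the latency it will accept, and requests a slot from random neighbors that have not recently quoted more. The bid grows as the job waits, and so does the distance over which the job searches.

**Main results.** In the model of Section 3, with frontend degrees at most $d$, we prove the following.

- *Upper bound.* If its backends are $s\ge1+\varepsilon$ times as fast as the benchmark's, RBR is $O_\varepsilon(L(d,s))$-competitive for every graph, all delays and every arrival sequence. No scaling limit is taken. The factor $L(d,s)$ multiplies only the time the benchmark's jobs spend traveling (Theorem 1).
- *Matching lower bound.* Every distributed policy has ratio $\Omega(L(d,s))$ on some network with identical backends, identical delays and all degrees at most $d$. The policy may use shared randomness, unlimited messages along edges, and full knowledge of the network and the demand distribution (Theorem 2).
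- *Equal speeds.* If $\mu_b(N)=c_bN^\alpha$ with $0<\alpha<1$, the optimal ratio is $\Theta_\alpha(\log d/\log\log d)$ against a benchmark with the same backends (Corollary 1).
- *Fresh information and immediate dispatch.* With instantaneous messages, the dependence on $d$ disappears (Proposition 1). With delayed messages and dispatch on arrival, the ratio is unbounded at every fixed speed, already for $d=2$ (Proposition 2).

To our knowledge, these are the first tight competitive bounds for distributed load balancing with delayed information. They are worst-case bounds, and the constants in the upper bound are large. We do not claim that RBR shares GMSR's exact optimality under constant demand.

**Main challenges and our techniques.** The quantity $\log d/\log\log d$ is familiar as the number of rounds needed to approximate a static matching. Two obstacles separate that fact from our problem.

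First, queues have no common rounds. Jobs of different ages compete for the same backends over edges of very different lengths, and we may lose only an $\varepsilon$ fraction of the capacity. Rising bids let all these negotiations proceed at once. We show that a job's final bid is nearly justified, in expectation, by the quotes it saw while waiting. Those quotes come too late to price the benchmark's decisions, so we move them back in time. A level-set argument shows that this costs only a small fraction of the total bids.

Second, the classical lower bounds for approximate matching hide the graph from the algorithm. An operator knows its own network, so only the demand can be hidden, and idle frontends can relay messages. We build one network of bounded degree that carries two locally indistinguishable random demands. One can be served at once and the other cannot.

### 1.2 Organization of the Paper

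Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 defines RBR and Section 5 analyzes it. Section 6 contains the lower bounds, and Section 7 lists open questions. The appendices supply the proofs.

## 2 Literature Review

**Load balancing with delayed information.** The closest work is that of Zhang et al. (2024) and Balseiro et al. (2025, 2026), described above. Our model adds the edge delays of Balseiro et al. (2025) to the discrete-time model of Zhang et al. (2024), which already allows jobs to wait at frontends. Mitzenmacher (2000) studies herding on stale queue lengths, and He et al. (2025) study randomized routing to remote queues. These analyses assume stationary demand.

**Online scheduling.** Comparison with a slower optimum is due to Kalyanasundaram and Pruhs (2000). Without such an advantage, even a central online dispatcher has unbounded competitive ratio under compatibility constraints (Garg and Kumar 2007). With speed $1+\varepsilon$, a constant ratio is possible (Chadha et al. 2009, Anand et al. 2012), also when processor speeds depend on load through speed scaling (Gupta et al. 2010). These algorithms see the current state of all machines. Our use of latency quotes as dual prices follows Anand et al. (2012), and Proposition 1 is the counterpart of these results in our model.

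**Distributed matching.** Kuhn et al. (2016) prove the $\Omega(\log d/\log\log d)$ round lower bound for approximate matching. Upper bounds of this order rest on the observation that, in each round, a node either makes progress or loses most of its neighbors (Bar-Yehuda et al. 2016, 2017). Lemma 2 uses that idea. Lemma 7 is a bipartite version of the degree-padding construction of Kapralov et al. (2020), and Lemma 8 is in the spirit of the common coverings of Leighton (1982). Balliu et al. (2024) prove lower bounds for variants of maximal matching when the communication graph is known in advance. Assadi et al. (2020) and Bernstein et al. (2026) give distributed algorithms for assigning a fixed set of jobs. Reservations appear in cluster schedulers (Ousterhout et al. 2013), and rising prices in assignment auctions (Demange et al. 1986).

## 3 Problem Formulation

A network is a finite bipartite graph $\mathcal G=(\mathcal F,\mathcal B,\mathcal E)$ with an integer delay $\tau_{f,b}\ge1$ on each edge. Frontend $f$ has a set $\mathcal B(f)$ of between $1$ and $d$ neighbors. Time runs in periods $t=0,1,\dots$, and the system starts empty.

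An *arrival sequence* is a finite set of jobs, where job $j$ arrives at frontend $f_j$ in period $r_j$. It is fixed in advance and is otherwise arbitrary. Random demand that is independent of the system is covered by conditioning. A frontend may hold a job for any length of time. A job dispatched from $f$ to $b$ in period $t$ joins $b$ in period $t+\tau_{f,b}$ and stays there until it is served.

Let $A_{f,b}(t)$ count dispatches, let $N_b(t)$ count the jobs at $b$, and let $D_b(t)\in\{0,\dots,N_b(t)\}$ count departures at the end of the period. Then
$$
N_b(t+1)=N_b(t)-D_b(t)+\sum_{f}A_{f,b}(t+1-\tau_{f,b}).
$$

**Assumption 1.** Each $\mu_b$ is nondecreasing and concave on the nonnegative integers, with $\mu_b(0)=0<\mu_b(1)\le1$. Given the past, the variables $D_b(t)$ are independent across backends. The law of $D_b(t)$ depends only on $b$ and $N_b(t)$, its mean is $\mu_b(N_b(t))$, and its variance is at most its mean.

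Binomial departures satisfy this assumption. We extend $\mu_b$ to $[0,\infty)$ by linear interpolation.

A job's latency is the sum of its times at the frontend, on the edge and at the backend. We write $\mathsf{Cost}(\pi)$ for the expected total latency under policy $\pi$, and $\mathsf{Travel}(\pi)\le\mathsf{Cost}(\pi)$ for the part spent on edges.

**Definition 1 (Distributed policy).** In a distributed policy, a node observes its own arrivals and departures and the messages it receives. Messages travel along edges in either direction and take $\tau_{f,b}$ periods. Their size and the nodes' computation are unrestricted. Nodes may know the network and the service laws, and may share randomness that is independent of arrivals and service.

The *benchmark system* has the same network and arrivals. Its service rates $\nu_b$ also satisfy Assumption 1. A *benchmark policy* knows the entire arrival sequence and sees the current state of all nodes, but not future service outcomes. Let $\mathsf{OPT}$ be the infimum of the costs of benchmark policies. A policy is *$R$-competitive* if its cost is at most $R\cdot\mathsf{OPT}$ on every arrival sequence. It has *speed $s$* if $\mu_b=s\nu_b$ for all $b$.

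**Assumption 2 (Headroom).** For some $\varepsilon\in(0,1/2]$ and some integer $\kappa\ge1$,
$$
\kappa\,\nu_b(n)\le(1-\varepsilon)\,\mu_b(2n)\qquad\text{for all }b\in\mathcal B\text{ and all integers }n\ge1.
$$

Any speed $s>1$ provides headroom. So does $\nu_b=\mu_b$, if doubling the workload always raises the service rate by a fixed factor.

## 4 Rising Bid Reservation Policy and System Dynamics

RBR takes $\varepsilon$ and $\kappa$ as parameters. Set
$$
\delta=\frac{\varepsilon}{100},\qquad L_f=L(|\mathcal B(f)|,\kappa),\qquad \Lambda_f=\frac{3L_f}{\delta^2},\qquad \Lambda=\frac{3L(d,\kappa)}{\delta^2}\ge\Lambda_f .
$$
Jobs carry distinct, totally ordered identifiers, such as a frontend name and a serial number.

**Backends.** Let $\bar\mu_b=(1-\varepsilon/2)\mu_b$ and $\psi_b(x)=x/\bar\mu_b(x)$. The function $\psi_b$ is constant on $(0,1]$, and we give it that value at $0$. Backend $b$ keeps a real number $x_b$, its *shadow workload*, which starts at $0$. Its current *quote* is $\psi_b(x_b+1)$. In each period $t$ it does the following.

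1. It processes the requests arriving in this period in order of job identifier. It grants a request if the bid is at least the current quote, and each grant raises $x_b$ by one. It sends back the answers.
2. With $x_b(t)$ denoting the resulting value, it sends the quote $p_b(t)=\psi_b(x_b(t)+1)$ to its neighbors.
3. It resets $x_b$ to $x_b(t)-\bar\mu_b(x_b(t))$.

**Frontends.** Starting on arrival, a job at $f$ goes through phases $k=0,1,\dots$ with bids
$$
\beta^{(k)}=(1+\delta)^k\Lambda_f\min_{b\in\mathcal B(f)}\tau_{f,b}.
$$
A phase with bid $\beta$ starts with the nonempty *open set* $O=\{b\in\mathcal B(f):\Lambda_f\tau_{f,b}\le\beta\}$. It consists of at most $L_f$ rounds of $2h$ periods each, where $h=\lfloor\beta/\Lambda_f\rfloor$. A round that starts in period $t$ runs as follows.

1. The frontend draws $\kappa$ independent uniform samples from $O$. It sends one request with bid $\beta$ to each backend drawn, timed to arrive in period $t+h$.
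2. By period $t+2h$ it has the answers. If some request was granted, it dispatches the job in that period to one of the granting backends. The job's other grants go unused and are not cancelled.
3. Otherwise it deletes from $O$ every $b$ with $p_b(t+h)>\beta$. If $O$ is now empty, or this was round $L_f$, the next phase begins. If not, the next round begins.

When $\kappa=1$, a job sends one request per round and every grant is used. Routing depends on the shadow workloads but not on actual departures, so it is independent of the service randomness.

## 5 Competitive Analysis

**Theorem 1 (Upper bound).** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, for every network, arrival sequence and benchmark policy $\pi$,*
$$
\mathsf{Cost}(\mathrm{RBR})\le \frac{C}{\varepsilon^2}\,\mathsf{Cost}(\pi)+\frac{C}{\varepsilon^4}\,L(d,\kappa)\,\mathsf{Travel}(\pi).
$$

In particular, RBR is within a factor $O_\varepsilon(1)$ of any benchmark policy whose jobs spend at most a $1/L(d,\kappa)$ fraction of their time traveling. The same analysis shows that the dependence on $d$ comes from the delay of messages.

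**Proposition 1 (Instantaneous messages).** *Suppose that Assumptions 1 and 2 hold and that messages take no time, while jobs still take $\tau_{f,b}$ periods. Then some online policy is $O(\varepsilon^{-4})$-competitive.*

### 5.1 Preliminaries

Let $\beta_j$ be the bid with which job $j$ is dispatched, and let $\mathsf{Bid}=\sum_j\beta_j$. We compare both systems with $\mathsf{Bid}$.

**Lemma 1.**

1. *$\psi_b$ is nondecreasing, $\psi_b(2x)\le2\psi_b(x)$, and $\psi_b(x)\bar\mu_b(y)\le\max\{x,y\}$.*
2. *$p_b(t+1)\ge p_b(t)-1$.*
3. *A phase of job $j$ with bid $\beta$ ends by time $r_j+\delta\beta$. The job joins its backend by time $r_j+2\delta\beta_j$.*
4. *Every job is dispatched, and $\mathsf{Bid}$ is a bounded random variable.*

**Definition 2 (Certified bid).** A phase is *won* if the job is dispatched in it. Any other phase is *blocked* if it ends with $O=\emptyset$, and *missed* if it ends with $O\ne\emptyset$. The *certified bid* $\gamma_j$ is the bid of job $j$'s last blocked phase, or its initial bid if it has none.

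A blocked phase shows that every nearby backend was at some point too busy for the bid. A missed phase raises the bid without such evidence.

### 5.2 Analysis of a Job's Bids

A request is unlikely to succeed only when most of the open set is about to be deleted. This cannot happen $L_f$ times without emptying the set.

**Lemma 2.** *Conditionally on the history before any phase,*
$$
\mathbb P(\text{missed})\le\frac1e\qquad\text{and}\qquad \mathbb P(\text{missed})\le\frac{\mathbb P(\text{won})}{e-1}.
$$

**Lemma 3.** *For every job, $\mathbb E\beta_j\le(1+4\delta)\,\mathbb E\gamma_j$.*

### 5.3 Analysis of the Workloads

The quotes that certify a bid are observed after the job arrives. To move them back to its arrival period, define
$$
\hat x_b(t)=\max\{x_b(u):\ t\le u\le t+\delta p_b(u)\},\qquad P_b(t)=\psi_b(\hat x_b(t)+1).
$$
These quantities are used only in the analysis. A high quote takes a long time to decay, so moving it slightly earlier adds little.

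**Lemma 4.** *On every sample path, $\sum_{b,t}\hat x_b(t)\le(1+5\delta)\,\kappa\,\mathsf{Bid}$.*

The real backends are slightly faster than their shadows. This absorbs both service noise and the bunching caused by unequal delays.

**Lemma 5.** *$\mathsf{Cost}(\mathrm{RBR})\le(30/\varepsilon)\,\mathbb E\,\mathsf{Bid}$.*

Finally, we charge each benchmark job the price $P_b$ of the backend it joins.

**Lemma 6.** *For every benchmark policy $\pi$,*
$$
\mathbb E\sum_j\gamma_j\le4\,\mathsf{Cost}(\pi)+\Lambda\,\mathsf{Travel}(\pi)+\frac{1-\varepsilon/2}{\kappa}\,\mathbb E\sum_{b,t}\hat x_b(t).
$$

### 5.4 Putting Things Together

Write $Q=4\,\mathsf{Cost}(\pi)+\Lambda\,\mathsf{Travel}(\pi)$. Lemmas 3, 4 and 6 give
$$
\mathbb E\,\mathsf{Bid}\le(1+4\delta)Q+(1+4\delta)(1+5\delta)(1-\varepsilon/2)\,\mathbb E\,\mathsf{Bid}.
$$
The last coefficient is at most $(1+\varepsilon/10)(1-\varepsilon/2)\le1-2\varepsilon/5$. Since $\mathbb E\,\mathsf{Bid}$ is finite, it is at most $3Q/\varepsilon$. By Lemma 5, $\mathsf{Cost}(\mathrm{RBR})\le90\,Q/\varepsilon^2$. Substituting the value of $\Lambda$ proves Theorem 1.

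## 6 Lower Bounds for Distributed Policies

In this section all backends have the same rate $\mu$, and the same rate $\nu$ in the benchmark. Both satisfy Assumption 1, and for some $s\ge1$ and $\alpha\in[0,1)$,
$$
\mu(n)\le s\,\nu(1)\,n^\alpha\qquad\text{for all integers }n\ge1. \tag{1}
$$
Every bounded $\mu$ satisfies (1) with $\alpha=0$ and a suitable $s$.

We begin with policies that never hold a job. They include GMSR, Join-the-Shortest-Queue and gradient-based routing.

**Proposition 2 (Immediate dispatch).** *Assume (1) and let $M\ge2$. There is a network with $M$ backends, unit delays and frontends of degree two on which every distributed policy that dispatches each job in its arrival period has competitive ratio at least $(M-1)^{1-\alpha}/(16s)$.*

The next result applies to all distributed policies.

**Theorem 2 (Lower bound).** *Assume (1) and let $d\ge1$. There are a network with equal delays and all degrees at most $d$, and a distribution over arrival sequences, such that every distributed policy $\pi$ satisfies*
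$$
\mathbb E\,\mathsf{Cost}(\pi)\ge\frac{1-\alpha}{64}\,L(d,s)\;\mathbb E\,\mathsf{OPT}.
$$

**Corollary 1 (Optimal competitive ratio).** *Consider the best competitive ratio of a distributed policy, in the worst case over systems that satisfy Assumption 1 and have frontend degrees at most $d$.*

1. *At speed $s>1$, it is at least $L(d,s)/64$ and at most $O(\varepsilon^{-4}L(d,s))$, where $\varepsilon=\min\{1/2,\,1-1/s\}$. In particular, it is $\Theta(L(d,s))$ uniformly over $s\ge2$.*
2. *If the rates are restricted to $\mu_b(n)=\nu_b(n)=c_bn^\alpha$ for a fixed $\alpha\in(0,1)$, it is $\Theta_\alpha(\log d/\log\log d)$ as $d\to\infty$.*

The proof of Theorem 2 starts from two graphs that look alike locally. In a bipartite graph, the *$0$-view* of a vertex is its side. Its *$(j+1)$-view* is its side together with the multiset of $j$-views of its neighbors.

**Lemma 7.** *For integers $k\ge1$ and $c\ge3$, there are bipartite graphs $H_0$ and $H_1$, each with $n\le(c+1)^{k+1}$ vertices on each side, with the following properties.*

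1. *They have the same multiset of $k$-views, and all their degrees take one of two values $1\le d_-<d_+$.*
2. *$H_0$ has a perfect matching.*
3. *$H_1$ has a vertex cover of size at most $2kn/c$.*

We then realize both graphs as demand patterns on a single network.

**Lemma 8.** *For integers $T\ge1$ and $c\ge3$, there is a bipartite graph with all degrees at most $(c+1)^{T+3}$ and with the following property. If $m$ is its number of backends, there are random sets $F_0$ and $F_1$, each of $m$ frontends, such that:*

1. *for every backend $b$, the parts of $F_0$ and $F_1$ within $T$ hops of $b$ have the same distribution;*
2. *$F_0$ can always be perfectly matched to the backends;*
3. *the edges incident to $F_1$ can always be covered by at most $2(T+1)m/c$ vertices.*

Suppose that one job arrives at each frontend of $F_1$. Most of these jobs must pass through a few backends, so few finish early. Until information has traveled more than $T$ hops, no backend can distinguish this demand from $F_0$. Hence few jobs finish early under $F_0$ as well, although the benchmark gives each of them its own backend.

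## 7 Conclusions

With a fixed speed advantage, ignorance of future demand costs a constant factor in total latency. Delayed knowledge of present demand raises the worst-case factor to $\Theta(\log d/\log\log d)$. Local reservations attain this bound, and no distributed policy that dispatches on arrival has a bounded ratio.

Several questions remain. Can one policy combine this guarantee with GMSR's exact optimality under constant demand? What is the optimal dependence on $\varepsilon$? Our lower-bound networks have bounded degree but are very large, and the optimal ratio as a function of the number of nodes is open. It would also be useful to allow jobs of different sizes.

## References

Anand S, Garg N, Kumar A (2012) Resource augmentation for weighted flow-time explained by dual fitting. *SODA*.

Assadi S, Bernstein A, Langley Z (2020) Improved bounds for distributed load balancing. arXiv:2008.04148.

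Balliu A, Boudier T, Brandt S, Olivetti D (2024) Tight lower bounds in the supported LOCAL model. arXiv:2405.00825.

Balseiro SR, Mirrokni VS, Wydrowski B (2025) Load balancing with network latencies via distributed gradient descent. arXiv:2504.10693.

Balseiro SR, Wydrowski B, Agarwal S, et al. (2026) DLB: Distributed load balancing at scale for generative AI inference. arXiv:2609.21079.

Bar-Yehuda R, Censor-Hillel K, Schwartzman G (2016) A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/\epsilon\log\log\Delta)$ rounds. arXiv:1602.03713.

Bar-Yehuda R, Censor-Hillel K, Ghaffari M, Schwartzman G (2017) Distributed approximation of maximum independent set and maximum matching. *PODC*.

Bernstein A, Gupta A, Wang Z (2026) Distributed load balancing on unrelated machines. arXiv:2607.10075.

Chadha JS, Garg N, Kumar A, Muralidhara VN (2009) A competitive algorithm for minimizing weighted flow time on unrelated machines with speed augmentation. *STOC*.

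Demange G, Gale D, Sotomayor M (1986) Multi-item auctions. *Journal of Political Economy* 94(4).

Garg N, Kumar A (2007) Minimizing average flow-time: Upper and lower bounds. *FOCS*.

Gupta A, Krishnaswamy R, Pruhs K (2010) Scalably scheduling power-heterogeneous processors. *ICALP*.

He S, Yang Y, Yu Y (2025) Randomized routing to remote queues. arXiv:2505.04942.

Kalyanasundaram B, Pruhs K (2000) Speed is as powerful as clairvoyance. *Journal of the ACM* 47(4).

Kapralov M, Mitrović S, Norouzi-Fard A, Tardos J (2020) Space efficient approximation to maximum matching size from uniform edge samples. *SODA*. arXiv:1907.05725.

Kuhn F, Moscibroda T, Wattenhofer R (2016) Local computation: Lower and upper bounds. *Journal of the ACM* 63(2).

Leighton FT (1982) Finite common coverings of graphs. *Journal of Combinatorial Theory, Series B* 33(3).

Mitzenmacher M (2000) How useful is old information? *IEEE Transactions on Parallel and Distributed Systems* 11(1).

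Ousterhout K, Wendell P, Zaharia M, Stoica I (2013) Sparrow: Distributed, low latency scheduling. *SOSP*.

Zhang W, Balseiro SR, Kleinberg R, Mirrokni V, Sivan B, Wydrowski B (2024) Distributed load balancing with workload-dependent service rates. arXiv:2411.17103. Extended abstract in *EC* 2025.

## Appendix A Competitive Analysis

We drop the subscript $b$ when the backend is fixed.

### A.1 Proof of Lemma 1

(1) The function $\psi$ is nondecreasing because $\bar\mu$ is concave and vanishes at $0$. We have $\psi(2x)\le2\psi(x)$ because $\bar\mu$ is nondecreasing. If $y\le x$, then $\psi(x)\bar\mu(y)\le\psi(x)\bar\mu(x)=x$. If $y>x$, then $\psi(x)\bar\mu(y)\le\psi(y)\bar\mu(y)=y$.

(2) Let $x=x(t)$. Since $x(t+1)\ge x-\bar\mu(x)\ge0$,
$$
p(t+1)\ge\psi\big(x+1-\bar\mu(x)\big)\ge\frac{x+1-\bar\mu(x)}{\bar\mu(x+1)}\ge p(t)-1.
$$

(3) Phase $i$ lasts at most $2L_f\beta^{(i)}/\Lambda_f=\tfrac23\delta^2\beta^{(i)}$ periods. Phases $0,\dots,k$ therefore last at most $\tfrac23\delta(1+\delta)\beta^{(k)}\le\delta\beta^{(k)}$ periods in total. The job's travel time is at most $\beta_j/\Lambda_f\le\delta\beta_j$.

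(4) A job receives at most $\kappa$ grants, all in its final round. With $J$ jobs, every shadow workload thus stays at most $\kappa J$. A phase whose bid is at least $\max_b\psi_b(\kappa J+1)$ is won in its first round. ∎

### A.2 Proof of Lemma 2

Order all rounds of all jobs by the period in which their requests arrive, and break ties by job identifier. A round's bid and open set are determined by answers and quotes from earlier periods. Its samples have no effect on rounds that precede it in this order. We may therefore reveal the samples round by round in this order, and "history" refers to this order.

Fix a phase of job $j$ with bid $\beta$. For its $i$th round, let $O_i$ be the open set. Let $q_i$ be the fraction of backends in $O_i$ whose quote is at most $\beta$ when job $j$'s turn comes. This fraction is determined before the round's samples are revealed. Conditionally on everything revealed so far, the round produces no grant with probability $(1-q_i)^\kappa\le e^{-\kappa q_i}$. Set $q_i=0$ for rounds that do not take place. Iterated conditioning gives
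$$
\mathbb E\Big[\mathbf 1\{\text{not won}\}\exp\Big(\kappa\sum_{i=1}^{L_f}q_i\Big)\Big]\le1. \tag{2}
$$

Quotes do not fall while a period's requests are being processed. After an unsuccessful round $i$, at most $q_i|O_i|$ backends therefore remain open. If the phase is missed, it follows that $\prod_iq_i\ge1/|\mathcal B(f)|$. The inequality of arithmetic and geometric means and the definition of $L_f$ then give
$$
\kappa\sum_iq_i\ge\kappa L_f\,|\mathcal B(f)|^{-1/L_f}\ge1.
$$
By (2), $\mathbb P(\text{blocked})+e\,\mathbb P(\text{missed})\le1$. The probabilities of the three outcomes sum to one, so both claims follow. ∎

### A.3 Proof of Lemma 3

Let $K$ be the index of the phase that follows job $j$'s last blocked phase, with $K=0$ if no phase is blocked. Then $\beta^{(K)}\le(1+\delta)\gamma_j$.

Let $E_k$ be the event that phase $k-1$ takes place and is blocked, and let $E_0$ be the sure event. Put $w_k=\mathbb P(E_k\text{ and phase }k\text{ is won})$, so that $w_k\le\mathbb P(K=k)$.

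For $i\ge1$, the event that $K=k$ and phase $k+i$ is won requires $E_k$ followed by $i$ missed phases. Apply the second bound of Lemma 2 to the first of these phases, and the first bound to the others. The event has probability at most $w_ke^{-(i-1)}/(e-1)$. Since $(1+\delta)^i-1\le\delta i(1+\delta)^{i-1}$ and $\delta\le1/200$,
$$
\mathbb E\big[\beta_j-\beta^{(K)}\big]\le\sum_k\beta^{(k)}w_k\,\frac{\delta}{e-1}\sum_{i\ge1}i\Big(\frac{1+\delta}{e}\Big)^{i-1}\le2\delta\,\mathbb E\beta^{(K)}.
$$
Hence $\mathbb E\beta_j\le(1+2\delta)(1+\delta)\mathbb E\gamma_j\le(1+4\delta)\mathbb E\gamma_j$. ∎

### A.4 Proof of Lemma 4

Fix a backend, and let $W$ be the sum of the bids of all requests it grants. Job $j$ receives at most $\kappa$ grants, each with bid $\beta_j$, so the sum of $W$ over all backends is at most $\kappa\,\mathsf{Bid}$. It suffices to prove $\sum_t\hat x(t)\le(1+5\delta)W$.

*Step 1: the shadow workload.* Let $V(x)=\int_0^x\psi$. A grant made at shadow workload $y$ raises $V$ by at most $\psi(y+1)$, which is at most the bid. Draining from $x>0$ lowers $V$ by at least
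$$
\int_{x-\bar\mu(x)}^x\frac{y}{\bar\mu(x)}\,dy=x-\frac{\bar\mu(x)}2 .
$$
The total amount drained is at most the number of grants. This number is at most $\delta W$, because every bid is at least $1/\delta$. Since $V\ge0$ and $V(0)=0$,
$$
\sum_tx(t)\le(1+\delta)W. \tag{3}
$$

*Step 2: looking ahead.* Fix a level $z>0$, and split $\{t:x(t)>z\}$ into maximal intervals $I$. These are finite by (3). In the period after $I$, the quote $p$ is at most $\psi(z+1)$. By Lemma 1(2), $p(u)\le\psi(z+1)+|I|$ for all $u\in I$.

If $\hat x(t)>z$, then $t$ either lies in one of these intervals or precedes the start of one, say $I$, by at most $\delta(\psi(z+1)+|I|)$. Writing $n(z)$ for the number of intervals, we obtain
$$
\#\{t:\hat x(t)>z\}\le(1+\delta)\,\#\{t:x(t)>z\}+\delta\,\psi(z+1)\,n(z). \tag{4}
$$

In the first period of each interval, some grant moves the shadow workload from a value $y\le z$ to $y+1>z$. For this grant,
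$$
\psi(z+1)\le\psi(y+2)\le2\psi(y+1),
$$
which is at most twice its bid. A given grant can play this role only for $z\in[y,y+1)$. Therefore $\int_0^\infty\psi(z+1)n(z)\,dz\le2W$. Integrating (4) over $z$ and using (3) gives
$$
\sum_t\hat x(t)\le\big((1+\delta)^2+2\delta\big)W\le(1+5\delta)W. \qquad∎
$$

### A.5 Proof of Lemma 5

Condition on all routing decisions, which are independent of the service randomness. Fix a backend. Let $J'$ be the number of jobs sent to it, and let $W'$ be the sum of their bids. Every quote is at least $1/\mu(1)$, so $J'/\mu(1)\le W'$.

Define $x'(t)$ in the same way as $x(t)$, but count only the grants that are used. The map $x\mapsto x-\bar\mu(x)$ is nondecreasing, so $x'\le x$ at every step. Just before a used grant, $\psi(x'+1)$ is therefore at most its bid. Step 1 of Appendix A.4 then gives $\sum_tx'(t)\le(1+\delta)W'$.

Let $Y(t)$ count the jobs whose used grant was made here by period $t$ and that have not joined the backend by period $t$. Lemma 1(3) gives $\sum_tY(t)\le2\delta W'$. A used grant adds one to both $N+Y$ and $x'$. Hence $S=N+Y-x'$ satisfies $S(0)=0$ and
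$$
S(t+1)=S(t)+\bar\mu(x'(t))-D(t).
$$

Define
$$
g(y)=\frac{\max\{y,0\}}{\mu(\max\{y,1\})},\qquad \Phi(y)=\int_0^yg .
$$
The function $g$ is nonnegative, nondecreasing and $1/\mu(1)$-Lipschitz. So $\Phi$ is nonnegative, nondecreasing and convex. Omit the argument $t$ and put $a=\bar\mu(x')-\mu(N)$. A second-order bound around $S+a$, together with the variance bound in Assumption 1, gives
$$
\mathbb E[\Phi(S(t+1))\mid\text{past}]\le\Phi(S+a)+\frac{\mu(N)}{2\mu(1)}. \tag{5}
$$
We consider two cases.

- Suppose $N>2x'$. Then $N\ge1$, $S\ge N/2$ and $a\le-\frac\varepsilon2\mu(N)$. Since $\frac\varepsilon2\mu(N)\le N/4$,
$$
\Phi(S+a)-\Phi(S)\le-\tfrac\varepsilon2\,\mu(N)\,g(N/4)\le-\varepsilon N/8 .
$$
- Suppose $N\le2x'$. Then $a\le\bar\mu(x')$ and $S+\bar\mu(x')\le2x'+Y$. Hence
$$
\Phi(S+a)-\Phi(S)\le\bar\mu(x')\,g(2x'+Y)\le2x'+Y .
$$

In both cases, $\Phi(S+a)-\Phi(S)\le-\varepsilon N/8+3x'+Y$. Sum (5) over a finite horizon and let the horizon grow. Using $\Phi\ge0$, $\Phi(0)=0$ and $\mathbb E\sum_t\mu(N(t))\le J'$, we get
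$$
\frac\varepsilon8\,\mathbb E\sum_tN(t)\le\Big(3(1+\delta)+2\delta+\frac12\Big)W'\le3.6\,W'.
$$
The expected total time at backends is thus at most $(29/\varepsilon)\mathbb E\,\mathsf{Bid}$. By Lemma 1(3), the time at frontends and on edges is at most $2\delta\,\mathsf{Bid}$. ∎

### A.6 Proof of Lemma 6

We first establish two properties of the prices:
$$
P_b(t+1)\ge P_b(t)-1, \tag{6}
$$
$$
\gamma_j\le\Lambda\tau_{f_j,b}+P_b(r_j)\qquad\text{for all }b\in\mathcal B(f_j). \tag{7}
$$

For (6), let $u$ attain the maximum that defines $\hat x_b(t)$. If $u>t$, then $u$ is also admissible for $t+1$, so $P_b(t+1)\ge P_b(t)$. If $u=t$, then $P_b(t+1)\ge p_b(t+1)\ge p_b(t)-1=P_b(t)-1$.

For (7), we may assume $\gamma_j>\Lambda_{f_j}\tau_{f_j,b}$. Then $\gamma_j$ exceeds the initial bid, so it is the bid of a blocked phase, and $b$ was open at the start of that phase. Backend $b$ was deleted because of a quote $p_b(u)>\gamma_j$. By Lemma 1(3),
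$$
r_j\le u\le r_j+\delta\gamma_j\le r_j+\delta p_b(u).
$$
Hence $P_b(r_j)\ge p_b(u)>\gamma_j$.

Now run $\pi$ independently of RBR. We may assume that its cost is finite, so all jobs leave in finite time almost surely. Let $N_b^\pi(t)$ and $D_b^\pi(t)$ be its workloads and departures. Suppose it sends job $j$ along an edge of delay $\tau_j$ to backend $b_j$, which the job joins in period $t_j$. By (6) and (7),
$$
\gamma_j\le\Lambda\tau_j+(t_j-r_j)+P_{b_j}(t_j). \tag{8}
$$
The number of jobs that join $b$ in period $t$ is $N_b^\pi(t)-N_b^\pi(t-1)+D_b^\pi(t-1)$. Summing by parts and using (6),
$$
\begin{aligned}
\sum_jP_{b_j}(t_j)&=\sum_{b,t}\Big[N_b^\pi(t)P_b(t)-\big(N_b^\pi(t)-D_b^\pi(t)\big)P_b(t+1)\Big]\\
&\le\sum_{b,t}\big[N_b^\pi(t)+P_b(t)D_b^\pi(t)\big].
\end{aligned} \tag{9}
$$
By independence, $\mathbb E[P_b(t)D_b^\pi(t)]=\mathbb E[P_b(t)\nu_b(N_b^\pi(t))]$.

Since $1-\varepsilon\le(1-\varepsilon/2)^2$, Assumption 2 gives $\kappa\nu_b(n)\le(1-\varepsilon/2)\bar\mu_b(2n)$. For an integer $n\ge1$, Lemma 1(1) now yields
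$$
P_b(t)\nu_b(n)\le\frac{1-\varepsilon/2}{\kappa}\max\{\hat x_b(t)+1,\,2n\}\le\frac{1-\varepsilon/2}{\kappa}\,\hat x_b(t)+3n .
$$
The resulting bound also holds for $n=0$. Insert it into (9), sum (8) over $j$, and take expectations. The lemma follows because
$$
\mathsf{Cost}(\pi)=\mathbb E\Big[\sum_j(t_j-r_j)+\sum_{b,t}N_b^\pi(t)\Big]. \qquad∎
$$

### A.7 Proof of Proposition 1

Run RBR with $\Lambda_f=\Lambda=3/\delta^2$, still allowing $L_f$ rounds per phase. Handle the jobs of each period one after another. Complete all of a job's rounds within its arrival period, and use current quotes for deletions from the open set.

The factor $L_f$ in $\Lambda_f$ was needed only to bound the duration of phases in Lemma 1(3), and this duration is now zero. Lemma 2 holds with rounds ordered as they are executed. A quote read during period $t$ is at most $p_b(t)$, so (7) still holds. The rest of the analysis is unchanged and gives a cost of at most $90\varepsilon^{-2}(4+3/\delta^2)\,\mathsf{OPT}$. ∎

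## Appendix B Lower Bounds

### B.1 Proof of Proposition 2

Create one frontend for each pair of backends. For a backend $v$, let arrival sequence $v$ bring one job in period $0$ to each of the $M-1$ frontends adjacent to $v$. The benchmark can send each job to its other backend, so
$$
\mathsf{OPT}\le(M-1)\big(1+1/\nu(1)\big)\le2(M-1)/\nu(1).
$$

No message has arrived in period $0$. The choice of frontend $\{u,v\}$ therefore has the same law under sequences $u$ and $v$. If $A_v$ is the number of jobs sent to $v$ under sequence $v$, then $\sum_v\mathbb EA_v=\binom M2$. Fix $v$ with $\mathbb EA_v\ge(M-1)/2$.

Convexity gives $N^{2-\alpha}-(N-D)^{2-\alpha}\le2N^{1-\alpha}D$. By (1), the conditional mean of the right side is at most $2s\nu(1)N$. Summing until backend $v$ empties and applying Jensen's inequality,
$$
\mathbb E\sum_tN_v(t)\ge\frac{\mathbb EA_v^{2-\alpha}}{2s\nu(1)}\ge\frac{(M-1)^{2-\alpha}}{8s\nu(1)}.
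$$
Dividing by the bound on $\mathsf{OPT}$ proves the claim. ∎

### B.2 Proof of Lemma 7

We use induction on $k$. Call a vertex *low* if its degree is $d_-$. We maintain two further properties: each side of each graph has the same number $\ell$ of low vertices, and at least $n/2$ edges of the perfect matching in $H_0$ join two low vertices. In particular, $\ell\ge n/2$. We also use the fact that a $j$-view determines all views of smaller depth.

For $k=1$, let $H_0$ consist of $c^2$ disjoint edges and a copy of $K_{c,c}$. Let $H_1$ consist of $2c$ stars with $c$ leaves each, with $c$ stars centered on each side. In both graphs, each side has $c^2$ vertices of degree $1$ and $c$ vertices of degree $c$. The centers cover $H_1$, and all the properties hold.

For the inductive step, apply the following operation to each graph. Take $c$ disjoint copies, add $r=d_+-d_-\le n$ new vertices to each side, and join each new vertex to all $c\ell$ low vertices on the opposite side. Every old vertex now has degree $d_+$. Every new vertex has degree $c\ell>n\ge d_+$. The low vertices of the new graph are thus exactly the old vertices, and each side has $n'=cn+r\le(c+1)n$ vertices.

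*Matching.* The copies of the matching contain at least $cn/2\ge r$ edges between formerly low vertices. Remove $r$ of these edges and match their endpoints to the new vertices. The result is a perfect matching with $cn-r\ge(c-1)n\ge n'/2$ edges between old vertices.

*Cover.* The copies of the old cover and the new vertices form a cover. Its size is at most $2kn+2r\le2(k+1)n'/c$.

*Views.* We claim that, for $0\le j\le k$:

- the new $(j+1)$-view of an old vertex is a function of its old $j$-view;
- the $(j+1)$-view of a new vertex is a function of its side;
- these functions are the same for both graphs.

For $j=0$, this follows from the degrees. Let $j\ge1$, and assume the claim for $j-1$. The old $j$-view of an old vertex gives the old $(j-1)$-views of its old neighbors. It also tells whether the vertex was low, and hence whether it has $r$ new neighbors or none. So it determines the new $j$-views of all its neighbors.

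The neighbors of a new vertex are $c$ copies of the formerly low vertices on the opposite side. The multiset of their old $(j-1)$-views is the same in both graphs, because the multisets of $k$-views agree. This proves the claim. The case $j=k$ shows that the new graphs have the same multiset of $(k+1)$-views. ∎

### B.3 Proof of Lemma 8

Take $H_0$ and $H_1$ from Lemma 7 with $k=T+1$. There are three *kinds* of vertex: backends, frontends of degree $d_-$, and frontends of degree $d_+$. Call a bipartite graph with these kinds *regular* if every backend has exactly $d_+$ neighbors of each frontend kind. All degrees in a regular graph are at most $2d_+\le(c+1)^{T+3}$. A *covering map* is a kind-preserving graph homomorphism that is bijective on each neighborhood.

*Step 1: adding idle frontends.* For $\omega\in\{0,1\}$, take $d_-d_+$ disjoint copies of $H_\omega$ and mark their frontends *active*. For each backend $v$ of $H_\omega$ and each $g\in\{d_-,d_+\}$, split the copies of $v$ into groups of size $g$. Attach $d_+-\deg_g(v)$ new *idle* frontends to each group, each adjacent to the whole group. Here $\deg_g(v)$ counts the neighbors of $v$ that have degree $g$. The resulting graph $H_\omega^+$ is regular.

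Define *marked views* like views, but record each vertex's kind and mark. The marked $j$-view of a copy of a vertex $v$ is a function of the $(j+1)$-view of $v$. The marked $j$-view of an idle frontend attached to copies of $v$ is a function of its kind and the $j$-view of $v$. Both statements follow by simultaneous induction on $j$, since $1$-views determine kinds and $2$-views determine the numbers $\deg_g(v)$. The functions do not depend on $\omega$. Hence the backends of $H_0^+$ and $H_1^+$ have the same multiset of marked $T$-views.

*Step 2: local maps.* Fix a finite regular graph $\Gamma$ of girth greater than $2T+3$. To obtain one, assign a distinct free generator $g_e$ to each edge of $H_0^+$. Free groups are residually finite, so there is a finite quotient in which no nontrivial reduced word of length at most $2T+3$ is the identity. For each edge $e=(f,b)$ and each element $q$ of this quotient, join $(f,q)$ to $(b,qg_e)$.

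For a vertex $y$ of $\Gamma$, let $U_y$ be its ball of radius $T$. This is a tree. If $y$ and $z$ are adjacent, then $U_y\cap U_z$ is a subtree of both balls.

An *$\omega$-chart* of a subtree is a kind-preserving homomorphism into $H_\omega^+$ that is injective on each neighborhood. Both graphs are regular, so the number of ways to extend a chart to one more leaf is positive and does not depend on the chart. A uniformly random chart of $U_y$ therefore restricts to a uniformly random chart of any subtree. In particular, it maps $y$ to a uniformly random vertex of the same kind.

Choose an integer $Z$ divisible by the number of $\omega$-charts of $U_y$, for all $y$ and both $\omega$. For each $y$ and $\omega$, make a list $\chi^\omega_{y,1},\dots,\chi^\omega_{y,Z}$ that contains each such chart equally often. For adjacent $y$ and $z$, both lists restrict to the uniform distribution on charts of $U_y\cap U_z$. So there is a permutation $\rho^\omega_{yz}$ of $\{1,\dots,Z\}$ such that
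$$
\chi^\omega_{y,i}\ \text{ and }\ \chi^\omega_{z,\rho^\omega_{yz}(i)}\ \text{ agree on }U_y\cap U_z\text{ for every }i. \tag{10}
$$
We take $\rho^\omega_{zy}$ to be its inverse.

*Step 3: the network.* The vertices of $\mathcal G$ are the triples $(y,\sigma_0,\sigma_1)$, where $y$ is a vertex of $\Gamma$ and $\sigma_0,\sigma_1$ are permutations of $\{1,\dots,Z\}$. For each edge $yz$ of $\Gamma$, join $(y,\sigma_0,\sigma_1)$ to $(z,\rho^0_{yz}\sigma_0,\rho^1_{yz}\sigma_1)$. Projection onto the first coordinate is a covering map. Thus $\mathcal G$ is regular, and the projection identifies the ball of radius $T$ around $(y,\sigma_0,\sigma_1)$ with $U_y$.

For each $i$, define a map $h_i^\omega:\mathcal G\to H_\omega^+$ by
$$
h^\omega_i(y,\sigma_0,\sigma_1)=\chi^\omega_{y,\sigma_\omega(i)}(y).
$$
On the ball around $(y,\sigma_0,\sigma_1)$, this map equals the chart $\chi^\omega_{y,\sigma_\omega(i)}$. Indeed, a vertex $w\in U_y$ lies in $U_z$ for every $z$ on the path from $y$ to $w$, so by (10) the successive charts along this path agree at $w$. It follows that $h_i^\omega$ is a covering map.

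As $\sigma_\omega$ varies, $\sigma_\omega(i)$ takes every value equally often. Hence all backends of $H_\omega^+$ have the same number of preimages. Adjacent vertices have equally many preimages under a covering map, so this number is the same for all vertices.

*Step 4: the demands.* Draw $i$ uniformly, and let $F_\omega$ be the preimage of the active frontends under $h_i^\omega$. Since $H_\omega^+$ has as many active frontends as backends, $|F_\omega|=m$. The preimages of the copies of the matching in $H_0$ and of the cover in $H_1$ give properties 2 and 3.

For property 1, fix a backend $(y,\sigma_0,\sigma_1)$. The index $\sigma_\omega(i)$ is uniform, so the active frontends in its ball are read from a uniformly random $\omega$-chart of $U_y$. Such a chart is generated in two steps. First choose a uniform backend $v$ of $H_\omega^+$. Then choose a uniform kind-preserving rooted isomorphism from $U_y$ to the tree of non-backtracking walks of length at most $T$ from $v$.

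This tree, with its marks, is determined by the marked $T$-view of $v$. To recover it, proceed from the root and delete the parent's view from each vertex's multiset of neighbor views. By Step 1, the marked $T$-view of $v$ has the same distribution for both values of $\omega$. ∎

### B.4 Proof of Theorem 2

Give every edge the delay $\tau=\lceil1/\nu(1)\rceil$, so that $1\le\tau\nu(1)\le2$. In the benchmark, a job dispatched at once to a backend of its own has expected latency $\tau+1/\nu(1)\le2\tau$. Under any policy, every job has latency at least $\tau$. A single edge with a single job therefore gives a ratio of at least $1/2$.

Let $L=L(d,s)$ and $T=\lfloor(1-\alpha)(L-1)/8\rfloor$. For $T\ge1$, we construct an instance with ratio at least $T/4$. This suffices, because
$$
\max\{1/2,\,T/4\}\ge(T+2)/8\ge(1-\alpha)L/64 .
$$

Apply Lemma 8 with $c=\lceil2(T+1)(8Ts)^{1/(1-\alpha)}\rceil$. Then $c+1\le(8Ts)^{2/(1-\alpha)}$ and $T+3\le4T$. All degrees are therefore at most
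$$
(8Ts)^{8T/(1-\alpha)}\le\big(s(L-1)\big)^{L-1}<d .
$$
Put $\theta=2(T+1)/c$, so that $\theta\le\theta^{1-\alpha}\le1/(8Ts)$.

Under demand $\omega$, one job arrives in period $0$ at each frontend of $F_\omega$, and no other jobs arrive. Fix a distributed policy, and let $X_\omega$ be the number of departures in periods $0,\dots,T\tau-1$.

*The two demands have equal expected departures.* Generate each $D_b(t)$ from $N_b(t)$ and an independent uniform seed. Fix these seeds and the policy's randomness. By induction on $t$, a node's history through period $t$ depends only on the arrivals within $t/\tau$ hops of it. By property 1 of Lemma 8, each backend has the same expected number of departures in these periods under both demands. Hence $\mathbb EX_0=\mathbb EX_1$.

*Few jobs depart under demand $1$.* Condition on $F_1$, and fix a cover of size at most $\theta m$. A job served at a backend outside the cover comes from a frontend in the cover, so there are at most $\theta m$ such jobs. The backends in the cover hold at most $m$ jobs in total. By (1) and concavity, their total service rate is at most $s\nu(1)\theta^{1-\alpha}m$ in every period. Therefore
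$$
\mathbb EX_1\le\theta m+T\tau\,s\,\nu(1)\,\theta^{1-\alpha}m\le\frac m8+\frac m4<\frac m2 .
$$

Under demand $0$, in expectation at least $m/2$ jobs thus have latency at least $T\tau$. The policy's expected cost is at least $mT\tau/2$. The benchmark can use the perfect matching, so $\mathsf{OPT}\le2m\tau$ for every realization of $F_0$. The ratio is at least $T/4$. ∎

### B.5 Proof of Corollary 1

(1) Let $\kappa=\max\{1,\lfloor s/2\rfloor\}$. Then $\kappa/s\le1-\varepsilon$, so Assumption 2 holds. Also $4\kappa\ge s$, which gives $L(d,\kappa)\le4L(d,s)$. Theorem 1 gives the upper bound. For the lower bound, apply Theorem 2 with $\mu(n)=\min\{n,1\}$, $\nu=\mu/s$ and $\alpha=0$.

(2) Assumption 2 holds with $\kappa=1$ and $\varepsilon=1-2^{-\alpha}$. When all the $c_b$ are equal, condition (1) holds with $s=1$. Theorems 1 and 2 then bound the ratio above and below by multiples of $L(d,1)=\Theta(\log d/\log\log d)$, with constants that depend only on $\alpha$. ∎
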